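\documentclass[11pt]{article}
\usepackage[margin=2.75cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\conv}{conv}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{The graph of a 0/1-polytope does not determine\\ the complexity of linear optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bondarenko's theory of direct type algorithms rests on the idea that the complexity of a combinatorial problem is reflected in the graph of its polytope. We show that no characteristic of this graph can determine the complexity, even for 0/1-polytopes. For every fixed $k$ we construct polynomially solvable 0/1 problems whose polytopes have the same dimension $d$ and the same $k$-skeleton as those of NP-hard 0/1 problems, and of 0/1 problems that require circuits of size $2^{\Omega(d)}$. For minimization with nonnegative weights, we give a polynomially solvable and an NP-hard problem whose solution graphs are the same complete graph.
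\end{abstract}

\section{Introduction}

In 1983 Bondarenko~\cite{B83} proposed to measure the complexity of a combinatorial optimization problem by the clique number of the graph of its polytope. This number has since been estimated for many problems. It was repeatedly found to be polynomial for tractable problems and superpolynomial for NP-hard ones~\cite{BM08,BN13,BN17,N22}. The explanation offered was that it bounds from below the number of comparisons in every algorithm of \emph{direct type}.

Maksimenko showed that this class of algorithms is narrower than had been thought. It contains neither the Kuhn--Munkres algorithm~\cite{M14} nor the classical branch and bound algorithm for the traveling salesman problem~\cite{M18}. These results leave room for a repair: one could look for a better class of algorithms, or for a finer invariant than the clique number. Any repair aimed at characterizing complexity presupposes a positive answer to a more basic question. Does the graph of a combinatorial polytope determine the complexity of the problem?

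If arbitrary integer coordinates are allowed, the answer is known to be negative. Optimization over a cyclic polytope is easy although its graph is complete. Maksimenko used this to rule out all monotone characteristics of the face lattice~\cite{M14b}, and he also gave an easy and a hard problem with combinatorially equivalent polytopes~\cite{M16}. But the cyclic polytopes in question have exponentially large coordinates, whereas the theory was made for problems whose solutions are 0/1-vectors: tours, cuts, trees and so on. Padberg's relaxation of the Boolean quadric polytope~\cite{P89} is another easy problem with an exponential clique, but it has fractional vertices. To our knowledge, the question has remained open for 0/1-polytopes.

Below we answer it in the negative. Every 0/1 problem can be embedded, at the cost of a constant factor in the dimension, in a 0/1 problem that has the same graph as a polynomially solvable one (Theorem~\ref{th:main}). This remains true if the graph is replaced by the $k$-skeleton for any fixed $k$. The resulting gap in complexity is $d^{O(1)}$ against $2^{\Omega(d)}$, and exhaustive search shows that only the constant in the exponent could be improved. The theory is also applied to problems with nonnegative weights~\cite{BN13}. In that model we obtain an easy problem whose graph is complete (Theorem~\ref{th:nonneg}).

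The problems are constructed for the purpose, and we make no claim about isomorphism of whole face lattices. The main construction adds an error-correcting code to two layers of the cube. The layers are close enough to the middle of the cube that a codeword beats them only when list decoding can find it. They are also close enough to two opposite corners that the positions of the codewords do not affect the faces of small dimension. That well-spread points tend to span faces is known from random 0/1-polytopes~\cite{BB08} and compressed sensing~\cite{DT05}, and the code is assembled from standard parts.

Section~\ref{sec:def} gives the definitions and exact statements, and Section~\ref{sec:code} describes the code. Sections~\ref{sec:alg} and~\ref{sec:skel} prove Theorem~\ref{th:main}. Section~\ref{sec:nonneg} proves Theorem~\ref{th:nonneg} and is independent of the three sections before it.

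\section{Skeleta and direct type algorithms}
\label{sec:def}

A nonempty set $X\subseteq\{0,1\}^d$ defines \emph{problem $X$}: given an \emph{input} $C\in\mathbb{Z}^d$, find a solution $x\in X$ that maximizes $\langle C,x\rangle$. Every solution is a vertex of $\conv X$, and we identify a face with its set of vertices. Thus a \emph{face} of $X$ is either empty or the set of all optimal solutions for some input. The empty face has dimension $-1$.

\begin{definition}
The \emph{$k$-skeleton} of $X$ is the set of its faces of dimension at most $k$. Two problems have \emph{isomorphic $k$-skeleta} if some bijection between their solutions maps one $k$-skeleton onto the other and preserves dimensions.
\end{definition}

The $1$-skeleton is the \emph{graph} of $X$, and $\omega(X)$ denotes its clique number.

An algorithm that branches on signs of linear forms in $C$ is represented by a binary tree with solutions at its leaves. The tree is of \emph{direct type} if, for each node and each clique, one of the two branches loses at most one of the members of the clique that occur below the node. We need only the fact that such a tree has height at least $\omega(X)-1$. The same bound holds for Bondarenko's second definition, that of ``direct type'' in quotation marks; see~\cite[Section~3]{M18}.

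\begin{theorem}
\label{th:main}
For all integers $n,k\ge1$ there are a dimension $d$ with $n<d=O(nk^{24})$, a problem $E\subseteq\{0,1\}^d$, and, for every problem $X\subseteq\{0,1\}^n$, a problem $H(X)\subseteq\{0,1\}^d$ with the following properties.
\begin{itemize}
\item[(a)] The polytopes of $E$ and $H(X)$ are $d$-dimensional and have isomorphic $k$-skeleta. In each of them, at least $2^n$ vertices are adjacent to all other vertices.
\item[(b)] One deterministic algorithm, given $n$, $k$ and $C$, solves $E$ in polynomial time. It examines $C$ only through $d^{O(1)}$ linear comparisons.
\item[(c)] An input $c$ of $X$ can be turned into an input $C$ of $H(X)$ with $\max_i|C_i|\le1+\sum_i|c_i|$ such that the first $n$ coordinates of every solution optimal for $C$ form a solution optimal for $c$. This takes time polynomial in $d$ and the length of $c$. Membership in $H(X)$ is decidable in polynomial time with one test of membership in $X$.
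\end{itemize}
\end{theorem}

\begin{corollary}
Fix $k$ and let $n\to\infty$. The polynomially solvable problem $E$
\begin{itemize}
\item[(i)] has the same dimension and $k$-skeleton as an NP-hard 0/1 problem whose solutions are recognizable in polynomial time;
\item[(ii)] has the same dimension and $k$-skeleton as a 0/1 problem that requires Boolean circuits of size $2^{\Omega(d)}$, even for inputs with $|C_i|\le d$;
\item[(iii)] requires $2^{\Omega(d)}$ comparisons in every algorithm of direct type, in either sense.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), let $X$ be the set of traveling salesman tours on $\lfloor\sqrt n\rfloor$ cities, padded with zero coordinates.

For (ii), a vector $x\in\{0,1\}^n$ belongs to $X$ exactly when it is the unique optimal solution of $X$ for $c=2x-\one$. By (c), a circuit for $H(X)$ therefore gives a circuit for membership in $X$ with $n^{O(1)}$ additional gates. By Shannon's counting bound, membership requires $\Omega(2^n/n)$ gates for almost all $X$. It remains to recall that $d=O(n)$.

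Statement (iii) follows from $\omega(E)\ge2^n$.
\end{proof}

In the model with nonnegative weights one minimizes $\langle C,x\rangle$, and only inputs $C\ge0$ are admitted. Two solutions are then adjacent if they are the only optimal solutions for some input with positive coordinates.

\begin{theorem}
\label{th:nonneg}
For $n\ge3$ there are problems $E',H'\subseteq\{0,1\}^{2n(n-1)+1}$ of minimization with nonnegative weights such that the graph of each is the complete graph on $2^n+\binom n2$ vertices, $E'$ is polynomially solvable, and $H'$ is NP-hard.
\end{theorem}

\section{An auxiliary code}
\label{sec:code}

We need a code whose words are almost independent in fours and which can be list decoded from real-valued data. We combine the parity checks of a BCH code with a small-bias code, as Naor and Naor do~\cite{NN93}, and use the usual two-stage list decoding of concatenated codes~\cite{GS00}. The details are given in order to fix the parameters.

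We rely on the following theorem of Guruswami and Sudan~\cite{GS99}; see~\cite{RR00} for deterministic root finding. Let $1\le D\le q$, and let $M$ distinct points of $\F_q\times\F_q$ be given, possibly with repeated first coordinates. Then all polynomials of degree at most $D$ whose graphs contain more than $\sqrt{DM}$ of these points can be listed deterministically in time $q^{O(1)}$.

The \emph{correlation} of several vectors in $\{\pm1\}^m$ is the mean of the coordinates of their coordinatewise product.

\begin{lemma}
\label{lem:code}
Let $n\ge1$, $\rho=2^{-j}$ with an integer $j\ge8$, and $\eps=\rho^3$. There are a multiple $m$ of $\rho^{-5}$ with $2(n+1)/\eps\le m=O(n\rho^{-12})$ and a map $g\colon\{0,1\}^n\to\{\pm1\}^m$, computable in time $m^{O(1)}$, with the following properties.
\begin{itemize}
\item[(a)] The images of any two, or any four, distinct vectors have correlation at most $\eps$ in absolute value.
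\item[(b)] Given $\tau>0$ and $c\in[-\tau,\tau]^m$, one can list all $x$ with $\langle c,g(x)\rangle\ge\rho\tau m$ in $m^{O(1)}$ operations, examining $(c,\tau)$ only through linear comparisons.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r\ge5j$ be the least integer with $\rho^5\,2^r r\ge2n$. Put
\[
q=2^r,\qquad D=\rho^5q,\qquad L=8(r+1)/\eps^2,\qquad m=qL.
\]
By minimality of $r$ we have $qr=O((n+j)\rho^{-5})$. The stated properties of $m$ follow.

We first choose $\F_2$-linear maps $\lambda_1,\dots,\lambda_L\colon\F_q\to\F_2$ such that
\begin{equation}
\label{eq:inner}
\Bigl|\frac1L\sum_{l=1}^L(-1)^{\lambda_l(u)}\Bigr|\le\frac\eps2\qquad\text{for all }u\ne0.
\end{equation}
If the maps are independent and uniformly random, Hoeffding's inequality shows that a given $u$ violates~\eqref{eq:inner} with probability at most $2e^{-L\eps^2/8}<1/q$. So the expected number of violations is below $1$. Fix the maps one at a time, trying all $q$ possibilities and keeping the conditional expectation below $1$. This expectation is a sum of binomial tails, so the procedure takes polynomial time.

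Identify $\{0,1\}^n$ with the field $\F_{2^n}$, which can be constructed deterministically in polynomial time~\cite{S90}. Since $Dr\ge2n$, the bit string $(x,x^3)$, padded with zeros, can be read as the coefficients of a polynomial $p_x$ over $\F_q$ of degree less than $D$. Define
\[
g(x)_{t,l}=(-1)^{\lambda_l(p_x(t))},\qquad t\in\F_q,\quad 1\le l\le L.
\]

(a) The sum of two distinct pairs $(x,x^3)$ is nonzero, and so is the sum of four. Indeed, suppose that $x_1+x_2=x_3+x_4=a\ne0$ and $x_1^3+x_2^3=x_3^3+x_4^3$. Since $x_1^3+x_2^3=a^3+ax_1x_2$, we get $x_1x_2=x_3x_4$. Then $\{x_1,x_2\}$ and $\{x_3,x_4\}$ are the roots of the same quadratic, a contradiction.

Hence the product of the two or four words has coordinates $(-1)^{\lambda_l(p(t))}$ for a nonzero polynomial $p$ with fewer than $D$ roots. By~\eqref{eq:inner}, its mean has absolute value at most $D/q+\eps/2\le\eps$.

(b) For $(t,u)\in\F_q\times\F_q$ put
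\[
\delta(t,u)=\frac1{\tau L}\sum_{l=1}^L c_{t,l}(-1)^{\lambda_l(u)}\in[-1,1].
\]
Mark the point $(t,u)$ if $\delta(t,u)\ge\rho/2$; this is a linear comparison. Suppose that $N$ points with a given $t$ are marked. The Cauchy--Schwarz inequality and~\eqref{eq:inner} give
\[
(N\rho/2)^2\le\frac1L\sum_{l=1}^L\Bigl(\sum_{u\text{ marked}}(-1)^{\lambda_l(u)}\Bigr)^2\le N+N^2\eps/2.
\]
Thus $N\le8/\rho^2$, and the total number of marked points is $M\le8q/\rho^2$.

If $\langle c,g(x)\rangle\ge\rho\tau m$, then the mean of $\delta(t,p_x(t))$ over $t$ is at least $\rho$. So the graph of $p_x$ contains at least $\rho q/2$ marked points. Since $\sqrt{DM}\le\rho q\sqrt{8\rho}<\rho q/4$, the Guruswami--Sudan algorithm finds $p_x$. We read $x$ off each listed polynomial and test the required inequality.
\end{proof}

\section{Problem $E$ is easy, and problem $H(X)$ is no easier than $X$}
\label{sec:alg}

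In this section and the next, solutions of $E$ and $H(X)$ are written as $\pm1$-vectors. The substitution $v\mapsto(v+\one)/2$ turns them into 0/1-vectors and preserves faces and optimality.

Let $\rho$ be the largest power of $1/2$ with $\rho\le\min\{2^{-8},(k+2)^{-2}\}$. Take $\eps$, $m$ and $g$ from Lemma~\ref{lem:code}, and put
\[
d=4m,\qquad s=\rho d/2.
\]
Then $d=O(nk^{24})$, and $s$ is an integer with $k\le s\le d/512$.

Let $Z^+$ consist of all vectors in $\{\pm1\}^d$ with exactly $s$ coordinates equal to $+1$. Put $Z^-=-Z^+$ and $Z=Z^+\cup Z^-$. The two layers affinely span two distinct parallel hyperplanes, so $\conv Z$ has dimension $d$.

Let $g_X(x)$ be obtained from $g(x)$ by overwriting $n+1$ coordinates. The first $n$ become $2x-\one$. The next becomes $+1$ if $x\in X$ and $-1$ otherwise. In four blocks of length $m$, define
\[
y(x)=\bigl(g(x),-g(x),g(x),-g(x)\bigr),\qquad
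h(x)=\bigl(g_X(x),-g_X(x),\one,-\one\bigr).
\]
Our problems are
\[
E=Z\cup\{y(x): x\in\{0,1\}^n\},\qquad
H(X)=Z\cup\{h(x): x\in\{0,1\}^n\}.
\]

\begin{algorithm}[solving $E$ for an input $C$]
\label{alg}
\leavevmode
\begin{enumerate}
\item Sort the coordinates: $C_{(1)}\ge\dots\ge C_{(d)}$. Let $I$ and $J$ be the sets of the first $s$ and the last $s$ indices in this order.
\item Let $z^+\in Z^+$ have its pluses on $I$, and let $z^-\in Z^-$ have its minuses on $J$.
\item Put $\theta=(C_{(s)}+C_{(d-s+1)})/2$ and $\tau=(C_{(s)}-C_{(d-s+1)})/2$. Let $C'_i$ be the point of $[-\tau,\tau]$ nearest to $C_i-\theta$.
\item Split $C'$ into blocks $(c^1,c^2,c^3,c^4)$ and put $c=(c^1-c^2+c^3-c^4)/4$. If $\tau>0$, list all $x$ with $\langle c,g(x)\rangle\ge\rho\tau m$. If $\tau=0$, leave the list empty.
\item Return the best of $z^+$, $z^-$ and the vectors $y(x)$ with $x$ in the list.
\end{enumerate}
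\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
By Lemma~\ref{lem:code}(b), the algorithm performs $d^{O(1)}$ operations. All quantities compared are linear forms in $C$ with rational coefficients of polynomial length. It remains to check correctness.

The solutions $z^+$ and $z^-$ are optimal in their layers, and the mean of their values is
\[
\Delta=\sum_{i\in I}C_i-\sum_{i\in J}C_i.
\]
So it suffices to show that every $x$ with $\langle C,y(x)\rangle>\Delta$ is listed.

The vector $C-\theta\one-C'$ vanishes outside $I\cup J$. Its coordinates are $C_i-\theta-\tau\ge0$ on $I$ and $C_i-\theta+\tau\le0$ on $J$. Their absolute values therefore add up to $\Delta-2s\tau$. Since $\langle\one,y(x)\rangle=0$, we obtain
\[
\langle C,y(x)\rangle\le\langle C',y(x)\rangle+\Delta-2s\tau
=\Delta+4\bigl(\langle c,g(x)\rangle-\rho\tau m\bigr).
\]
If the left side exceeds $\Delta$, then $\langle c,g(x)\rangle>\rho\tau m$. This is impossible for $\tau=0$, when $c=0$. Hence $x$ is listed.
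\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Given an input $c$ of $X$, put $W=1+\sum_i|c_i|$. Let $C$ equal $c$ on the first $n$ coordinates, $W$ on coordinate $n+1$ and on the third block, $-W$ on the fourth block, and $0$ elsewhere. Then
\[
\langle C,h(x)\rangle=Wd/2\pm W+\langle c,2x-\one\rangle,
\]
with the plus sign exactly when $x\in X$. This value exceeds $Wd/2$ for $x\in X$ and is below $Wd/2$ otherwise. A vector $z\in Z$ differs from $\pm\one$ in $s$ places, so its value is at most $(2s+2)W<Wd/2$. Hence the optimal solutions are the vectors $h(x)$ with $x$ optimal in $X$.

To test membership of a vector outside $Z$, read $x$ from its first $n$ coordinates and compare the vector with $h(x)$.
\end{proof}

\section{Problems $E$ and $H(X)$ have isomorphic $k$-skeleta}
\label{sec:skel}

Both problems have the form $Z\cup Y$, where $Y\subseteq\{\pm1\}^d$ satisfies two conditions:
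\begin{itemize}
\item[(*)] the coordinates of each $y\in Y$ add up to zero;
\item[(**)] for some $\alpha\in\{0,1/2\}$, any two and any four distinct vectors of $Y$ have correlation within $\eps$ of $\alpha$.
\end{itemize}
Condition (*) is clear, and it implies $Y\cap Z=\varnothing$. For $E$, condition (**) with $\alpha=0$ is Lemma~\ref{lem:code}(a). For $H(X)$, overwriting $n+1$ coordinates changes a correlation by at most $2(n+1)/m\le\eps$. So the words $g_X(x)$ have correlations at most $2\eps$ in absolute value, and (**) holds with $\alpha=1/2$. The same bounds show that different $x$ give different vectors. Thus $|Y|=2^n$ in both cases.

We shall prove that, under (*) and (**), the $k$-skeleton of $Z\cup Y$ depends only on $|Y|$. We begin with the faces of $Z$.

\begin{lemma}
\label{lem:U}
Let $G$ be a face of $Z$ of dimension at most $k$. There are disjoint sets $U^+$ and $U^-$ of $s+k$ indices each such that every $z\in G\cap Z^+$ has its pluses in $U^+$, and every $z\in G\cap Z^-$ has its minuses in $U^-$.
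\end{lemma}

\begin{proof}
Since $2(s+k)<d$, it suffices to find disjoint sets of size at most $s+k$ and then enlarge them. If $G$ misses a layer, take the corresponding set to be empty.

Let $G$ be the set of optimal solutions for $C$, and suppose that $G$ meets $Z^+$. Then $G$ contains all the best vectors of $Z^+$, and their pluses lie in $U^+=\{i: C_i\ge C_{(s)}\}$. Put $T=\{i: C_i=C_{(s)}\}$. If $|U^+|>s$, these vectors correspond to all subsets of $T$ of a fixed size strictly between $0$ and $|T|$. They span dimension $|T|-1$, so $|T|\le k+1$ and $|U^+|\le s-1+|T|\le s+k$.

The same argument applies to $U^-=\{i: C_i\le C_{(d-s+1)}\}$ if $G$ meets $Z^-$. If the two sets intersected, we would have $C_{(s)}=C_{(d-s+1)}$, and they would cover all $d$ indices. This is impossible.
\end{proof}

An \emph{affine dependence} on a finite set $V\subset\R^d$ is a family of reals $\mu_v$ with $\sum_v\mu_v=0$ and $\sum_v\mu_vv=0$. We use the standard criterion: $F\subseteq V$ is a face if and only if every affine dependence that is nonnegative outside $F$ vanishes outside $F$. Indeed, the latter condition says that the affine hull of $F$ misses $\conv(V\setminus F)$. By separation, this holds exactly when some affine function is zero on $F$ and positive on $V\setminus F$.

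\begin{lemma}
\label{lem:dep}
Let $Y$ satisfy \textup{(*)} and \textup{(**)}. Let $G$ be a face of $Z$ of dimension at most $k$, and let $S\subseteq Y$ with $|S|\le k+2$. Then every affine dependence $\mu$ on $Z\cup Y$ that is nonnegative outside $G\cup S$ vanishes on $Y$.
\end{lemma}

\begin{proof}
With all sums taken over $y\in Y$, put
\[
w=\sum\mu_y y,\qquad a=\sum|\mu_y|,\qquad b=\Bigl(\sum\mu_y^2\Bigr)^{1/2},\qquad \sigma=\sum\mu_y.
\]
Define $\nu\ge0$ by $\nu^2=(1-\alpha)b^2+\alpha\sigma^2$. Then $b^2\le2\nu^2$, so it suffices to prove that $\nu=0$. We use the normalized norms $\|w\|_p=(\frac1d\sum_i|w_i|^p)^{1/p}$. Condition (**) will force $w$ to be spread over many coordinates, while the dependence will force it to be concentrated.

\emph{Step 1: the moments of $w$.} Expanding the square and using (**), we get
\begin{equation}
\label{eq:two}
\|w\|_2^2\ge b^2+\alpha(\sigma^2-b^2)-\eps a^2=\nu^2-\eps a^2.
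\end{equation}
Next expand $\|w\|_4^4$ as a sum over ordered quadruples from $Y$. The quadruples that split into two pairs of equal vectors have correlation $1$, and their coefficients add up to some $P\in[0,3b^4]$. In any other quadruple, two or four distinct vectors remain after equal pairs are canceled, so (**) applies. Hence
\begin{equation}
\label{eq:four}
\|w\|_4^4\le P+\alpha(\sigma^4-P)+\eps a^4
\le3(1-\alpha)b^4+\alpha\sigma^4+\eps a^4\le6\nu^4+\eps a^4.
\end{equation}

Take $U^+$ and $U^-$ from Lemma~\ref{lem:U}. Put $U=U^+\cup U^-$ and $\gamma=\frac1d\sum_{i\in U}|w_i|$. We have $|U|\le4s=2\rho d$ and $\eps\le\rho/128$. H\"older's inequality and~\eqref{eq:four} give
\begin{equation}
\label{eq:gamma}
\gamma\le(2\rho)^{3/4}\bigl(6^{1/4}\nu+\eps^{1/4}a\bigr)\le3\rho^{3/4}\nu+\rho a/2.
\end{equation}

\emph{Step 2: the contribution of $Z$.} Consider the affine function
\[
\ell(v)=2s-\sum_{i\in U^+}v_i+\sum_{i\in U^-}v_i.
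\]
If $z\in Z^+$ has $t_0$ pluses outside $U$ and $t_1$ pluses in $U^-$, then $\ell(z)=2t_0+4t_1$. The same formula holds if $z\in Z^-$ has $t_0$ minuses outside $U$ and $t_1$ minuses in $U^+$. Thus $\ell\ge0$ on $Z$ and $\ell=0$ on $G$. Since $\mu_z\ge0$ for $z\in Z\setminus G$, we may put
\[
\beta=\frac1d\sum_{z\in Z}\mu_z\ell(z)=\frac1d\sum_{z\in Z}|\mu_z|\,\ell(z)\ge0.
\]

Outside $U$, each $z\in Z$ is a constant vector plus an error whose absolute values add up to $2t_0\le\ell(z)$. As $w=-\sum_{z\in Z}\mu_zz$, there is a number $\kappa$ with
\[
\sum_{i\notin U}|w_i-\kappa|\le d\beta.
\]
By (*), the coordinates of $w$ add up to zero, so $|\kappa|\,(d-|U|)\le d(\beta+\gamma)$. Consequently,
\begin{equation}
\label{eq:one}
\|w\|_1\le\gamma+(\beta+\gamma)+\beta=2(\beta+\gamma).
\end{equation}

\emph{Step 3: comparing the estimates.} Applying $\ell$ to the dependence gives $d\beta+\sum_{y\in Y}\mu_y\ell(y)=0$. Since $2s=\rho d$, it follows that
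\[
\beta+\rho\sigma\le\gamma.
\]
At most $k+2\le\rho^{-1/2}$ of the numbers $\mu_y$ are negative. By the Cauchy--Schwarz inequality,
\[
a-\sigma\le2\sqrt{k+2}\;b\le3\rho^{-1/4}\nu.
\]
Hence $\beta+\rho a\le\gamma+3\rho^{3/4}\nu$. Together with~\eqref{eq:gamma} this yields $\beta+\rho a/2\le6\rho^{3/4}\nu$. Using~\eqref{eq:gamma} once more, we get
\[
a\le12\rho^{-1/4}\nu,\qquad \beta+\gamma\le9\rho^{3/4}\nu.
\]
Substitute these bounds into~\eqref{eq:two}, \eqref{eq:four} and~\eqref{eq:one}. As $\eps=\rho^3$ and $\rho\le2^{-8}$, we obtain
\[
\|w\|_2^2\ge0.99\,\nu^2,\qquad \|w\|_4^4\le7\nu^4,\qquad \|w\|_1\le\tfrac9{32}\,\nu.
\]
But H\"older's inequality gives $\|w\|_2^6\le\|w\|_1^2\,\|w\|_4^4$. Therefore $0.97\,\nu^6\le0.56\,\nu^6$, and $\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $G$ and $S$ be as in Lemma~\ref{lem:dep}. An affine dependence that is nonnegative outside $G\cup S$ vanishes on $Y$. It is then a dependence on $Z$, and it vanishes outside $G$ because $G$ is a face of $Z$. By the criterion above, $G\cup S$ is a face of $Z\cup Y$. Moreover, every dependence supported on $G\cup S$ vanishes on $S$, so
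\[
\dim(G\cup S)=\dim G+|S|.
\]

Conversely, let $F$ be a face of $Z\cup Y$ of dimension at most $k$. Then $F\cap Z$ is a face of $Z$ of dimension at most $k$. The case $G=\varnothing$ shows that any $k+2$ points of $Y$ are affinely independent, so $|F\cap Y|\le k+1$. Thus the $k$-skeleton of $Z\cup Y$ is exactly
\[
\{\,G\cup S:\ G\text{ is a face of }Z,\ S\subseteq Y,\ \dim G+|S|\le k\,\}.
\]
The bijection that fixes $Z$ and sends $y(x)$ to $h(x)$ is therefore an isomorphism of $k$-skeleta. Since $k\ge1$, each of the $2^n$ points of $Y$ is adjacent to every other solution. Both polytopes contain $\conv Z$ and so have dimension $d$.
\end{proof}

\section{A complete graph does not make a problem with nonnegative weights hard}
\label{sec:nonneg}

Here we write solutions as subsets of a ground set. For $1\le i<j\le n$, call the four-element set
\[
T_{ij}=\{(i,j,a,b): a,b\in\{0,1\}\}
\]
a \emph{table}. The ground set is the union of the tables and one more element $e$. For $x\in\{0,1\}^n$, the set $A(x)=\{(i,j,x_i,x_j): i<j\}$ contains one entry of each table. Define
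\begin{align*}
E'&=\{A(x): x\in\{0,1\}^n\}\cup\{T_{ij}: i<j\},\\
H'&=\{A(x): x\in\{0,1\}^n\}\cup\{T_{ij}\cup\{e\}: i<j\}.
\end{align*}
So $E'$ is Boolean quadratic minimization with the added option of paying for one whole table instead.

\begin{proof}[Proof of Theorem~\ref{th:nonneg}]
\emph{Both graphs are complete.} We check that no solution lies in the union of two others. A table has four entries, and any other solution contains at most one of them. For a solution $A(x)$ there are three cases.
\begin{itemize}
\item The other two are $A(x')$ and $A(x'')$. Some pair of indices includes a position where $x$ differs from $x'$ and a position where $x$ differs from $x''$. The entry of $A(x)$ in the table of this pair is not covered.
\item They are $A(x')$ and a table, with or without $e$. Then $A(x)\setminus A(x')$ meets at least $n-1\ge2$ tables, so it is not covered.
\item They are two tables, with or without $e$. But $A(x)$ meets $\binom n2\ge3$ tables.
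\end{itemize}
Now take any two solutions. Neither contains the other, so their union can be given positive integer weights under which they weigh the same. Give each remaining element a weight larger than this common value. Then these two solutions, and no others, are optimal.

\emph{Problem $H'$ is NP-hard.} Given a graph on $\{1,\dots,n\}$, put weight $1$ on $(i,j,0,0)$ and $(i,j,1,1)$ for each edge $ij$, weight $n^2$ on $e$, and weight $0$ elsewhere. The optimal solutions are the sets $A(x)$ for which $x$ is a maximum cut.

\emph{Problem $E'$ is polynomially solvable.} Let $\tau$ be the least weight of a table. If $\tau=0$, that table is optimal. Otherwise mark one heaviest entry in each table. Every marked entry weighs at least $\tau/4$, so a set $A(x)$ lighter than $\tau$ contains at most three marked entries.

For $t\le n$, let $S_t$ consist of the prefixes $(x_1,\dots,x_t)$ that select at most three marked entries from the tables $T_{ij}$ with $j\le t$. No six indices are shattered by $S_t$, that is, take all $2^6$ patterns on it. Indeed, a random pattern on six indices selects $15/4$ marked entries on average, so some pattern selects at least four. By the Sauer--Shelah lemma~\cite{S72},
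\[
|S_t|\le\sum_{i\le5}\binom ti=O(n^5).
\]
Every member of $S_{t+1}$ extends a member of $S_t$. Hence $S_1,\dots,S_n$ can be listed in polynomial time. It remains to compare the sets $A(x)$, $x\in S_n$, with the lightest table.
\end{proof}

In particular, a direct type algorithm for $E'$ needs, in the worst case, as many comparisons as exhaustive search. We do not know whether a 0/1 problem with a complete graph and superpolynomially many solutions can be polynomially solvable when weights of both signs are admitted.

\end{document}
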